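# The Price of Justified Representation for Low-Cost Committees in a Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study committees of $k$ out of $n$ agents in a metric space, where the cost of a committee is the total distance from all agents to all of its members. Jerrett and Anshelevich (2025) state that one can always satisfy metric justified representation (mJR), proportionally representative fairness (PRF), and their no over-representation property (NORP) at no more than four times the minimum cost. We show that mJR and NORP are in fact incompatible, and we determine how far they must be relaxed. If the distances allowed by mJR and NORP are stretched by factors $\alpha,\beta\ge1$, then a committee satisfying both always exists if and only if $\alpha\ge 1+1/\beta$. For every such pair with $\alpha<2$, the best possible cost guarantee is exactly $2+1/\alpha$. A polynomial-time algorithm attains this guarantee together with $\alpha$-approximate PRF, and approximating the cheapest feasible committee within any smaller constant is NP-hard. The price of exact mJR on its own is exactly 3. At $\alpha=2$, the smallest factor compatible with exact NORP, our algorithm improves the known guarantee for 2-PRF, 2-mJR and NORP from 3 to $5/2$.

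## 1 Introduction

A committee drawn from a population should be close to that population on average. It should also give a seat to every large cohesive group, and it should not give many seats to a small one. When agents are points in a metric space, all three goals can be expressed through distances. This paper asks how well they can be met together.

We use the model of Jerrett and Anshelevich (2025), whose paper we refer to as JA. An instance consists of a set $N$ of $n$ agents, a pseudometric $d$ on $N$, and an integer $1\le k\le n$. A *committee* is a set $X\subseteq N$ of $k$ *representatives*, and

$$\operatorname{cost}(X)=\sum_{v\in N}\sum_{x\in X}d(v,x).$$

We write $\mathrm{OPT}$ for a committee of minimum cost, with no fairness constraint. For $S\subseteq N$, let $D(S)=\max_{v,w\in S}d(v,w)$ be its diameter and $R(S)=\min_{c\in N}\max_{v\in S}d(c,v)$ its radius. Let $B(S,r)$ be the set of agents within distance $r$ of some member of $S$.

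**Justified and Proportional Representation.** Two axioms protect groups from under-representation. The first is due to Kellerhals and Peters (2024), and the second to Aziz et al. (2024). We use the approximate versions from JA, with $\alpha\ge1$.

**Definition 1.1.** A committee $X$ satisfies *$\alpha$-mJR* if $B(S,\alpha R(S))$ contains a representative whenever $|S|\ge n/k$.

**Definition 1.2.** A committee $X$ satisfies *$\alpha$-PRF* if, for every integer $\ell\ge1$, the set $B(S,\alpha D(S))$ contains at least $\ell$ representatives whenever $|S|\ge \ell n/k$.

**No Over-Representation.** JA introduced an axiom in the opposite direction: representatives that are close together must have enough agents around them.

**Definition 1.3.** For $\beta\ge1$, a committee $X$ satisfies *$\beta$-NORP* if $|B(T,\beta D(T))|>(|T|-1)\,n/k$ for every nonempty $T\subseteq X$.

We omit a factor when it equals 1. By convention, $\beta=\infty$ means that NORP is not required, and $1/\infty=0$.

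The main theorem of JA states that every instance has a committee satisfying mJR, PRF and NORP with cost at most $4\operatorname{cost}(\mathrm{OPT})$. They also state a guarantee of $2+2/\alpha$ for $\alpha$-mJR, $\alpha$-PRF and NORP. Their lower bound on the cost factor is 2.

### Our Contributions

We show that mJR is subject to two further limits, one on feasibility and one on cost, and that both limits can be reached at once.

**Theorem 1.1.** *Let $\alpha\ge1$ and $1\le\beta\le\infty$.*

1. *Every instance has a committee satisfying $\alpha$-mJR and $\beta$-NORP if and only if $\alpha\ge1+1/\beta$.*
2. *If $1+1/\beta\le\alpha<2$, the smallest factor of $\operatorname{cost}(\mathrm{OPT})$ that can be guaranteed for such a committee is exactly $2+1/\alpha$. It is attained in polynomial time by a committee that also satisfies $\alpha$-PRF.*
3. *In the same range, approximating the cheapest committee satisfying $\alpha$-mJR and $\beta$-NORP within any constant below $2+1/\alpha$ is NP-hard.*

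Part 1 corrects the mJR claims of JA. Exact mJR and NORP already conflict for 18 agents and three seats, and exact NORP rules out a guarantee of $\alpha$-mJR for every $\alpha<2$. Our examples do not contradict the PRF, NORP or cost guarantees of their algorithms.

The factor in Part 2 does not depend on $\beta$. Thus, for $\alpha<2$, any level of NORP that can be guaranteed at all can be guaranteed at no extra worst-case cost. When $\beta\ge2\alpha$, we obtain exact PRF at the same cost. Table 1 summarizes the bounds.

| Result | Range | Cost factor | PRF | mJR | NORP |
|---|---|---|---|---|---|
| Theorem 4.2 | $\alpha<1+1/\beta$ | may not exist | not required | $\alpha$ | $\beta$ |
| Theorem 4.3 | $1\le\alpha<2$ | at least $2+1/\alpha$ | not required | $\alpha$ | not required |
| Theorem 5.1 | $1\le\alpha\le2$ | at most $2+1/\alpha$ | $\alpha$ | $\alpha$ | $1/(\alpha-1)$ |
| Theorem 6.1 | $\alpha\ge1+1/\beta$ | at most $2+\max(1/\alpha,2/\beta)$ | $1$ | $\alpha$ | $\beta$ |

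*Table 1: Worst-case lower bounds (first two rows) and polynomial-time upper bounds (last two rows).*

We do not determine the best cost factor with NORP when $\alpha\ge2$. In particular, we do not settle JA's question about the price of exact PRF and NORP.

## 2 Related Work

The closest work is JA, which introduced NORP and studied its compatibility with the sum objective. Their Appendix B shows that NORP conflicts with mPJR, a stronger axiom than mJR under which one group can demand many seats. That example spreads agents over the leaves of a star, so that they are poor representatives of one another. We borrow this device and show that one-seat demands by different groups already cause a conflict. Their Appendix C proves co-NP-hardness of deciding whether a fair committee of low cost exists, for cost factors up to 2. Our hardness result for mJR reaches the optimal factor of 3.

Proportional clustering was introduced by Chen et al. (2019). Kellerhals and Peters (2024) showed that mJR can always be satisfied and that it implies approximations of several other fairness notions. Cookson et al. (2026) recently proved that a 2-approximate core outcome exists whenever every agent is a candidate, which is tight. These guarantees involve neither the sum objective nor over-representation.

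Similar questions arise for approval ballots. Elkind et al. (2022) study the welfare lost by imposing justified representation, which in that setting is a factor of order $\sqrt k$. Baychkov et al. (2026) introduce upper quota axioms and study their compatibility with lower quota axioms. Their axioms are different from NORP and have no distance parameter.

## 3 Model and Techniques

Our lower bounds use instances in which $k$ divides $n$, and our upper bounds hold for all $k\le n$. In statements about running time or hardness, the distances are rational and $\alpha,\beta$ are fixed rational numbers (or $\beta=\infty$).

Fix an agent $o$ minimizing $\sum_{v}d(o,v)$, and call $h(v)=d(o,v)$ the *height* of $v$. Let $M=k\sum_v h(v)$. The choice of $o$ and the triangle inequality give

$$\operatorname{cost}(\mathrm{OPT})\ge M,\qquad \operatorname{cost}(X)\le M+n\sum_{x\in X}h(x).\tag{1}$$

As in JA, it therefore suffices to find fair representatives of small total height.

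**Techniques.** Both lower bounds use groups that only one agent, their center, can represent with a single seat. Then mJR forces all the centers into the committee. Placing the centers close together violates NORP, and placing them far from everyone outside their own groups makes the committee expensive.

Our algorithm grows balls and covers agents, in the tradition of Greedy Capture (Chen et al., 2019), Expanding Approvals (Aziz and Lee, 2020) and Truncated Greedy Capture (Kalayci et al., 2024). We take three ideas from JA: covering nearest agents first to obtain NORP, growing the ball of the lowest uncovered agent faster, and splitting each agent into $k$ copies.

Two further ingredients give the tight bounds. First, an agent that is already covered may be selected as the center of a group, but only if the whole group is far from the current committee. This keeps representatives apart by the amount that the feasibility threshold allows. Second, a representative not only *covers* agents but also *charges* a possibly different set of agents. Either set can certify PRF, so we act on behalf of a group only when it has both many uncovered and many uncharged members. The two sets then share the cost of the new representative.

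## 4 Basic Incompatibility of mJR with NORP and Low Cost

We begin with the counting argument behind all of our lower bounds. Throughout this section, $q=n/k$ is an integer.

**Lemma 4.1.** *Let $A_1,\dots,A_{k-1}$ be disjoint sets of $q+2$ agents each. Let $c_1,\dots,c_{k-1}$ be distinct agents outside these sets, with $A_i\subseteq B(c_i,1)$. Suppose that $X$ satisfies $\alpha$-mJR and that $X\cap B(v,\alpha)\subseteq\{v,c_i\}$ for every $i$ and every $v\in A_i$. Then $X$ contains all of $c_1,\dots,c_{k-1}$.*

*Proof.* Suppose $c_i\notin X$. The set $A_i\setminus X$ lies in a ball of radius 1 and has no representative within distance $\alpha$. By $\alpha$-mJR it has fewer than $q$ members, so $|X\cap A_i|\ge3$.

Thus each of the $k-1$ disjoint sets $A_i\cup\{c_i\}$ holds at least one seat, and holds at least three if $c_i\notin X$. A missing center would therefore require at least $(k-2)+3>k$ seats. ∎

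**Theorem 4.2.** *Let $\alpha,\beta\ge1$ with $\alpha<1+1/\beta$. For every $k\ge3$ there is an instance with $3k(k-1)$ agents in a tree metric where no committee satisfies both $\alpha$-mJR and $\beta$-NORP.*

*Proof.* Choose $\eta$ with $\alpha-1<\eta<1/\beta$, and let $q=3(k-1)$. Take a root that is not an agent, and join it to agents $c_1,\dots,c_{k-1}$ by edges of length $\eta/2$. Join each $c_i$ to its own set $A_i$ of $q+2$ leaf agents by edges of length 1. There are $(k-1)(q+3)=kq$ agents.

A leaf in $A_i$ is at distance $1+\eta>\alpha$ from every center other than $c_i$. It is at distance at least $2>\alpha$ from every other leaf. By Lemma 4.1, every $\alpha$-mJR committee contains $T=\{c_1,\dots,c_{k-1}\}$.

Since $\beta D(T)=\beta\eta<1$, the set $B(T,\beta D(T))$ consists of just the $k-1$ centers. But $\beta$-NORP requires it to contain more than $(k-2)q=3(k-1)(k-2)$ agents. ∎

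For $\alpha=\beta=1$ and $k=3$, this is an 18-agent counterexample to Theorem 5.1 of JA. The proof of their Lemma 5.4 assumes that the ball around the center of a group keeps growing, whereas their algorithm stops it once that center is covered. In our instance, the first center selected covers the second. For $\beta=1$, the theorem also refutes the $\alpha$-mJR guarantee of their Algorithm 6 for all $\alpha<2$.

The conflict survives several changes to the setting.

- *Weaker counts.* As $k$ grows, the NORP count fails by an unbounded factor. Scaling the required number of agents by a positive constant does not help.
- *Euclidean space.* Put the centers at the vertices of a regular simplex of side $\eta<1/\beta$, and displace each leaf from its center by a unit vector in a new orthogonal direction. The same proof applies whenever $\alpha<\sqrt{1+\eta^2}$.
- *The wording of NORP.* Our definition follows Section 3 and the proofs of JA. Their displayed Definition 1.2 takes balls around all of $X$ instead of $T$. The example violates that version too, since it adds only one agent to the count.

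We next show that mJR raises the cost even when NORP is not required.

**Theorem 4.3.** *Let $1\le\alpha<2$ and $\varepsilon>0$. There is an instance where every $\alpha$-mJR committee costs more than $(2+1/\alpha-\varepsilon)\operatorname{cost}(\mathrm{OPT})$.*

*Proof.* Choose $H\in(\alpha,2]$ and $k\ge3$, and let $q=4k-3$. The agents are $k$ *hubs*, centers $c_1,\dots,c_{k-1}$, and groups $A_1,\dots,A_{k-1}$ of $q+2$ *members* each. Their number is $k+(k-1)(q+3)=kq$.

Join each member to its own center by an edge of length 1, and to every hub by an edge of length $H$. Use shortest-path distances. For $v\in A_i$ we have $B(v,\alpha)=\{v,c_i\}$. By Lemma 4.1, every $\alpha$-mJR committee $X$ contains all the centers.

A path from $c_i$ to a member of another group must pass through $A_i$ and then through a hub, so its length is at least $2H+1$. Hence

$$\operatorname{cost}(X)\ge(k-1)(k-2)(2H+1)\,q.$$

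A hub is within distance $H$ of every member, and within distance 4 of each of the $2k-1\le q$ non-members. The committee of all hubs therefore shows that $\operatorname{cost}(\mathrm{OPT})\le k(Hk+4)q$.

The ratio of these bounds tends to $2+1/H$ as $k\to\infty$. Taking $H$ close to $\alpha$ and $k$ large completes the proof. ∎

The restriction $\alpha<2$ is necessary, since Algorithm 5 of JA achieves 2-mJR at cost factor 2. Without NORP, the price of $\alpha$-mJR therefore drops discontinuously at $\alpha=2$.

## 5 Main Result: Both Lower Bounds Are Tight at the Same Time

**Theorem 5.1.** *For $1\le\alpha\le2$, Algorithm 1 runs in polynomial time and returns a committee $X$ satisfying $\alpha$-mJR, $\alpha$-PRF and $\frac1{\alpha-1}$-NORP, with $\operatorname{cost}(X)\le(2+1/\alpha)\operatorname{cost}(\mathrm{OPT})$. For $\alpha=1$ there is no NORP guarantee.*

We describe the algorithm using two parameters,

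$$\gamma=\alpha,\qquad\theta=\alpha-1,$$

which we will set differently in Section 6.

Give every agent $k$ *tokens*, each with the location and height of its owner. There are $kn$ tokens, and their total height is $M$. Each representative $x$ *covers* a set $P_x$ of tokens and *charges* a set $Q_x$ of tokens. Each token is covered at most once and charged at most once, possibly by different representatives. A representative is *full* if $|P_x|=n$ and *open* if $|P_x|<n$.

Whenever a representative takes tokens in order of distance, it takes its own tokens first. In round $t$, the algorithm uses the following step, where $A$ is a set of $n$ uncovered tokens within distance $t$ of $z$.

> **Cover$(z,A)$.** The representative $z$ covers the uncovered tokens within distance $\theta t$, nearest first, and stops if it becomes full. If it is still open afterwards, it covers further tokens from $A$ until it is full.

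> **Algorithm 1.** Start with $X=\emptyset$. Run one round for each distinct value $t$ among the distances $d(u,v)$, in increasing order and starting from 0. In each round, repeatedly apply the first applicable rule below until none applies. Return $X$.
>
> **Rule 1.** If some token is uncovered and no representative is open, select a lowest agent with an uncovered token. (The first time, select $o$.) It covers its own uncovered tokens and charges nothing.
>
> **Rule 2.** If an open representative has an uncovered token within distance $\gamma t$, it covers a nearest uncovered token.
>
> **Rule 3.** Suppose there are an agent $c$ and a set $S\subseteq B(c,t)$ with $|S|\ge n/k$ and $X\cap B(S,\alpha t)=\emptyset$. Let $A$ consist of $n$ tokens of $S$. Select $c$, let it charge $A$, and run Cover$(c,A)$.
>
> **Rule 4.** Suppose an agent $x$ has an uncovered token, and within distance $t$ of $x$ there are both
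> - a set $A$ of $n$ uncovered tokens, each of height at least $h(x)$, and
> - a set $Q$ of $n$ uncharged tokens, which may overlap $A$.
>
> Let $y$ be a lowest agent in $B(x,\theta t)$ with an uncovered token. If
> $$h(y)\le\tfrac12\left(h(x)+\tfrac{\gamma t}{2}\right),\tag{2}$$
> select $y$ and let it cover its $n$ nearest uncovered tokens. Otherwise select $x$ and run Cover$(x,A)$. In both cases the new representative charges $Q$.

Rules 1 and 2 keep the uncovered tokens high, Rule 3 enforces mJR, and Rule 4 enforces PRF. Only Rule 1 leaves a new representative open, so at most one is open at any time. For a full representative $x$, let $\rho_x$ be the largest distance from $x$ to a token of $P_x$.

**Lemma 5.2.** *Algorithm 1 has the following properties.*

- *(a) In round $t$, every token of $P_x\cup Q_x$ is within distance $\gamma t$ of $x$. In particular, the tokens of $S$ in Rule 3 are uncovered and uncharged, so that rule is well defined.*
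- *(b) Once $x$ is full, every uncovered token is at distance at least $\theta\rho_x$ from $x$.*
- *(c) Just before Rule 3 or 4 is applied, there is an open representative. Every uncovered token is farther than $\gamma t$ from it and has height greater than $\gamma t/2$.*
- *(d) The algorithm runs in polynomial time and selects $k$ distinct agents. At the end, all of them are full and every token is covered.*

*Proof.* (a) Rules 1 and 2 clearly preserve the bound. A representative that runs Cover takes and charges tokens within distance $t$, since $\theta\le1$. If Rule 4 selects $y$, then both $A$ and $Q$ lie within distance $(1+\theta)t=\gamma t$ of $y$, and hence so do its $n$ nearest uncovered tokens. The claim about Rule 3 follows from $\gamma\le\alpha$.

(b) If $x$ always took a nearest uncovered token, all remaining tokens are at distance at least $\rho_x\ge\theta\rho_x$. Otherwise $x$ ran Cover in some round $t$ and exhausted the tokens within distance $\theta t$. In that case $\theta t\ge\theta\rho_x$.

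(c) Both rules require uncovered tokens to exist. Since Rule 1 does not apply, some representative $a$ is open. Since Rule 2 does not apply, $d(a,p)>\gamma t$ for every uncovered token $p$. The agent $a$ was selected by Rule 1 while $p$ was uncovered, so $h(a)\le h(p)$. Thus
$$\gamma t<d(a,p)\le h(a)+h(p)\le2h(p).$$

(d) Since $k\le n$, every agent covers all of its own remaining tokens when it is selected. Rules 1 and 4 therefore never select an existing representative. Neither does Rule 3, because $c\in B(S,\alpha t)$.

In the last round, $t$ is the largest distance, so Rule 1 or 2 applies as long as any token is uncovered. Hence all $kn$ tokens end up covered. An open representative would hold between 1 and $n-1$ tokens while all others hold $n$, which is impossible. So there are exactly $k$ representatives, all full.

There are at most $n^2$ rounds, and every rule application covers at least one token. Rules 3 and 4 can be tested by counting agents or tokens for each choice of $c$ or $x$. ∎

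We first verify the two axioms against under-representation.

**Lemma 5.3.** *The committee $X$ satisfies $\alpha$-mJR and $\gamma$-PRF.*

*Proof.* Let $|S|\ge n/k$. The radius $R(S)$ is a distance between two agents, so there is a round $t=R(S)$. At its end Rule 3 does not apply, and so $B(S,\alpha R(S))$ contains a representative.

Now let $|S|\ge\ell n/k$, so that $S$ owns at least $\ell n$ tokens. Consider the end of round $t=D(S)$. If $S$ had at least $n$ uncovered tokens and at least $n$ uncharged tokens, then Rule 4 would apply to a lowest agent of $S$ with an uncovered token.

Hence more than $(\ell-1)n$ tokens of $S$ are covered, or more than $(\ell-1)n$ are charged. Each representative covers at most $n$ tokens and charges at most $n$. In either case, Lemma 5.2(a) gives at least $\ell$ representatives in $B(S,\gamma D(S))$. ∎

For NORP we adapt the nesting argument of JA. The additional case is a representative that was already covered when it was selected.

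**Lemma 5.4.** *If $\theta>0$, the committee $X$ satisfies $(1/\theta)$-NORP.*

*Proof.* We first show that any two representatives satisfy

$$d(x,z)\ge\theta\min(\rho_x,\rho_z).\tag{3}$$

Suppose $z$ was selected after $x$, in round $t$. If Rule 3 selected $z$, then the set $S$ in that rule is within distance $t$ of $z$ and farther than $\alpha t$ from $x$. Since $\rho_z\le t$ and $\theta\le\alpha-1$,

$$d(x,z)>(\alpha-1)t\ge\theta\rho_z.\tag{4}$$

Otherwise $z$ had an uncovered token when it was selected. If $x$ was full at that moment, Lemma 5.2(b) gives $d(x,z)\ge\theta\rho_x$. If $x$ was open, then Rule 4 selected $z$, and Lemma 5.2(a) and (c) give $d(x,z)>\gamma t\ge\rho_z$. This proves (3).

Now let $T\subseteq X$ be nonempty, let $W=B(T,D(T)/\theta)$, and let $z\in T$ maximize $\rho_z$. By (3), every other $x\in T$ has $\rho_x\le D(T)/\theta$. So the agents of $W$ own all $(|T|-1)n$ tokens covered by $T\setminus\{z\}$. We need one more token.

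If some token of $z$ is not covered by $T\setminus\{z\}$, we use that token. Otherwise $z$ covers none of its own tokens, so they were all covered before it was selected. Then $z$ was selected by Rule 3, after some $x\in T$. By (4) we have $\rho_z\le D(T)/\theta$, so $W$ also owns the tokens of $P_z$.

In both cases $k|W|>(|T|-1)n$, as required. ∎

The next lemma is the key to the cost bound. It splits the height of a representative between the tokens it covers and the tokens it charges. For a set $P$ of tokens, write $h(P)=\sum_{p\in P}h(p)$.

**Lemma 5.5.** *Every representative $z$ satisfies*

$$n\,h(z)\le\left(\frac12+\frac1\alpha\right)h(P_z)+\frac12\,h(Q_z).$$

*Proof.* Since $\alpha\le2$, the coefficient of $h(P_z)$ is at least 1. If Rule 1 selected $z$, then $h(z)\le h(p)$ for every $p\in P_z$, and we are done.

Otherwise $z$ was selected by Rule 3 or 4 in some round $t$, and $|P_z|=|Q_z|=n$. It suffices to prove, for all $p\in P_z$ and $r\in Q_z$, that

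$$h(z)\le\left(\frac12+\frac1\alpha\right)h(p)+\frac12h(r).\tag{5}$$

*Rule 3.* Here $Q_z=A$. Since $o$ is already a representative, every token of $A$ has height greater than $\alpha t$. If $p\in A$, then both $p$ and $r$ are within distance $t$ of $z$, so

$$h(z)\le\frac{h(p)+h(r)}2+t\le\frac{h(p)+h(r)}2+\frac{h(p)}\alpha.$$

If $p\notin A$, then $d(z,p)\le(\alpha-1)t\le\alpha t/2<h(r)/2$. Hence $h(z)\le h(p)+h(r)/2$. Both cases give (5).

*Rule 4.* Let $x$ and $y$ be as in the rule, and put

$$\phi=\frac{\alpha t}2,\qquad e=\frac{h(x)-\phi}2.$$

By Lemma 5.2(c), $h(p)>\phi$. The right-hand side of test (2) equals both $\phi+e$ and $h(x)-e$.

If $z=y$, then $h(z)\le\phi+e\le h(p)+e$. If $z=x$, then $p$ either lies within distance $\theta t$ of $x$ or belongs to $A$. Either way $h(p)\ge h(y)>h(x)-e$. Thus $h(z)\le h(p)+e$ in both cases.

Finally, $h(x)\le h(r)+t$ and $t=2\phi/\alpha$. Using $\alpha\le2$ once more,

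$$e\le\frac12h(r)+\left(\frac1\alpha-\frac12\right)\phi\le\frac12h(r)+\left(\frac1\alpha-\frac12\right)h(p).$$

This gives (5). ∎

*Proof of Theorem 5.1.* Lemmas 5.2–5.4 give the running time and the three axioms. Every token is covered once and charged at most once, so summing Lemma 5.5 yields

$$n\sum_{z\in X}h(z)\le\left(\frac12+\frac1\alpha\right)M+\frac12M=\left(1+\frac1\alpha\right)M.$$

By (1), $\operatorname{cost}(X)\le(2+1/\alpha)\operatorname{cost}(\mathrm{OPT})$. ∎

Each axiom becomes weaker as its factor grows. Theorems 4.2, 4.3 and 5.1 therefore prove Parts 1 and 2 of Theorem 1.1. Part 3 is proved in Appendix A.

## 6 Exact PRF

A small change to Algorithm 1 gives exact PRF throughout the feasible range. For part of that range, the cost guarantee remains optimal.

**Theorem 6.1.** *Let $1\le\beta\le\infty$ and $\alpha\ge1+1/\beta$. One can compute in polynomial time a committee satisfying PRF, $\alpha$-mJR and $\beta$-NORP whose cost is at most*

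$$\left(2+\max\left\{\frac1\alpha,\frac2\beta\right\}\right)\operatorname{cost}(\mathrm{OPT}).$$

*Proof.* Run Algorithm 1 with $\gamma=1$ and $\theta=1/\beta$, and let Rule 4 always select $x$ and run Cover$(x,A)$.

The proofs of Lemmas 5.2–5.4 used the identity $\gamma=1+\theta$ only when Rule 4 selects $y$. Otherwise they used only $1\le\gamma\le\alpha$ and $\theta\le\min(1,\alpha-1)$, which still hold. This gives the running time and the three axioms.

For the cost, let $z$ be a representative and let $p\in P_z$. If Rule 1 selected $z$, then $h(z)\le h(p)$. Otherwise $z$ ran Cover$(z,A)$ in some round $t$, and there are three cases.

- If $p\in A$ and the rule was Rule 4, then $h(z)\le h(p)$.
- If $p\in A$ and the rule was Rule 3, then $h(p)>\alpha t$. So $h(z)\le h(p)+t\le(1+1/\alpha)h(p)$.
- If $p\notin A$, then $d(z,p)\le t/\beta$, and $h(p)>t/2$ by Lemma 5.2(c). So $h(z)\le(1+2/\beta)h(p)$.

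Summing over all tokens and applying (1) proves the bound. ∎

**Corollary 6.2.** *If $1+1/\beta\le\alpha<2$ and $\beta\ge2\alpha$, the best cost factor for PRF, $\alpha$-mJR and $\beta$-NORP together is exactly $2+1/\alpha$. This covers every feasible pair with $\alpha\le(1+\sqrt3)/2$.*

*Proof.* The first claim combines Theorems 4.3 and 6.1. For the second, $\alpha\le(1+\sqrt3)/2$ gives $1/\beta\le\alpha-1\le1/(2\alpha)$. ∎

At $\alpha=2$ and $\beta=1$, Theorem 6.1 recovers the main theorem of JA with 2-mJR in place of mJR. That corrected statement also follows from their own observation that PRF implies 2-mJR. Theorem 4.2 shows that its mJR factor is the best possible.

## 7 Conclusion

Justified representation and the absence of over-representation can be guaranteed together exactly when $\alpha\ge1+1/\beta$. For $\alpha<2$, their joint price is $2+1/\alpha$, and this is also the polynomial-time approximation threshold unless $\mathrm P=\mathrm{NP}$.

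Three questions remain. For 2-mJR, 2-PRF and exact NORP, the price lies between JA's lower bound of 2 and our upper bound of $5/2$; what is its value? Can exact PRF be added at cost factor $2+1/\alpha$ when $\beta<2\alpha$? Finally, our Euclidean example rules out $\alpha<\sqrt{1+1/\beta^2}$. What is the feasibility threshold in Euclidean space?

## A Hardness of Beating the Bounds

Section 4 gives worst-case bounds, so one might hope to do better on instances where a better committee exists. We show that this is NP-hard for both bounds. The first statement below implies Part 3 of Theorem 1.1.

**Theorem A.1.** *Fix $1\le\alpha<2$.*

1. *Fix $\varepsilon>0$. Given an instance and a number $C$, it is NP-hard to distinguish the case where some committee satisfying $\alpha$-mJR, PRF and NORP costs at most $C$ from the case where every $\alpha$-mJR committee costs more than $(2+1/\alpha-\varepsilon)C$.*
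2. *Fix $\beta\ge1$ with $\alpha<1+1/\beta$. It is NP-hard to distinguish instances having a committee that satisfies mJR, PRF and NORP from instances having no committee that satisfies $\alpha$-mJR and $\beta$-NORP.*

*Proof.* We reduce from Set Cover, which is NP-hard (Karp, 1972): given subsets $F_1,\dots,F_m$ of a universe of $u\ge1$ elements and an integer $k\le m$, decide whether $k$ of the subsets cover the universe. We may assume that $k$ exceeds any fixed constant. To raise $k$ by one, add a new element together with its singleton set.

**Construction.** Let

$$q=m+(k-1)\bigl(u(k+2)-k+1\bigr)\ \ge\ m+3(k-1).$$

Create one hub for each set $F_j$. For each $i=1,\dots,k-1$, create a center $c_i$ and a group of members. The group has $q-k$ *ordinary* members and, for each element $e$, a further $k+2$ members *labeled* $e$. There are $n=kq$ agents in total, of which $m+k-1\le q-2$ are non-members.

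The edge lengths use rational numbers $1\le L\le\alpha<H\le2$. Join each member to its center by an edge of length 1. Join each member to the hub of $F_j$ by an edge of length $L$ if the member has a label in $F_j$, and of length $H$ otherwise.

- For Part 1, take $L=\alpha$ and $H$ sufficiently close to $\alpha$.
- For Part 2, take $L=1$ and $H<1+1/\beta$. In addition, join every two centers by an edge of length $H-1$.

Use shortest-path distances. Every edge at a member has length at least 1, every edge has length at least $H-1$, and hubs are adjacent only to members. This gives two facts.

- (F1) The agents at distance less than $H$ from a member are that member, its center, and the hubs whose sets contain its label, if it has one.
- (F2) Any two members, any two hubs, and any hub and center are at distance at least 2.

**If a cover exists.** Let $X$ consist of the $k$ hubs of a cover. Every set $S$ of at least $q$ agents contains two members, so $D(S)\ge2\ge H$ by (F2). All $k$ representatives are then within distance $D(S)$ of $S$, which gives PRF.

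Similarly, every $T\subseteq X$ with $|T|\ge2$ has $D(T)\ge2$. So $B(T,D(T))$ contains all members, and there are more than $(k-1)q$ of them. This gives NORP.

We next check $L$-mJR. Let $|S|\ge q$, and note that $R(S)\ge D(S)/2\ge1$. If $S$ contains a labeled member, then a selected hub is within distance $L$ of it. If $R(S)\ge H$, then every hub is within distance $R(S)$ of $S$.

In the remaining case, $S$ has no labeled member and lies in a ball of radius less than $H$. It contains two ordinary members, so by (F1) this ball is centered at some $c_i$. By (F1) and (F2), $S$ then consists of centers and ordinary members of group $i$. Thus $|S|\le(k-1)+(q-k)<q$, a contradiction.

Finally, a hub is within distance $H$ of every member and within distance 4 of every non-member. So $\operatorname{cost}(X)\le C$, where we set $C=k(Hk+4)q$.

**If no cover exists.** Let $X$ be any $\alpha$-mJR committee. The sets whose hubs lie in $X$ miss some element $e$. Let $A_i$ consist of the ordinary members of group $i$ and its members labeled $e$, so that $|A_i|=q+2$. By (F1), Lemma 4.1 applies, and $X$ contains the set $T$ of all centers.

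In Part 1, each center is at distance at least $2\alpha+1$ from every member of another group. Therefore

$$\frac{\operatorname{cost}(X)}{C}\ge\frac{(k-1)(k-2)(2\alpha+1)}{k(Hk+4)}.$$

This exceeds $2+1/\alpha-\varepsilon$ when $H$ is close enough to $\alpha$ and $k$ is large enough.

In Part 2, $\beta D(T)=\beta(H-1)<1$. Hence $B(T,\beta D(T))=T$, which has only $k-1\le(k-2)q$ agents. So $X$ violates $\beta$-NORP. ∎
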